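# Truthful Item-Price Auctions for Single-Minded Bidders: Expected versus Worst-Case Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Finding clearing prices does not determine the payments that make bidders answer honestly. We determine, up to polylogarithmic factors, how many auction rounds those payments cost. Bidders are single-minded, with public bundles and private, polynomially bounded integer values. Each round posts one vector of item prices, and every payment must lie between zero and the value received. We count rounds on value profiles that have clearing prices both with and without any one bidder.

With $N$ bidders and $N$ items, an efficient allocation takes polylogarithmically many rounds, but an efficient, universally truthful auction needs $\tilde\Theta(N)$. Random payments remove this cost in expectation. We give an exactly efficient, truthful-in-expectation auction that takes $O(\log^3N)$ expected rounds and, in every run, keeps each bidder's utility within any fixed percentage of her Vickrey utility. A hard round limit brings the cost back. The smallest feasible limit is $\tilde\Theta(\sqrt N)$, and under a feasible limit $H\le N$ the optimal expected number of rounds is $\tilde\Theta(N/H)$. Each lower bound holds at one fixed profile, so no prior or learned price policy avoids it.

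## 1 Introduction

Spectrum and procurement auctions often proceed by posting item prices and collecting demand. Every round takes bidders' time, so designers try to use few of them [Ausubel and Baranov 2017]. Bayesian price updates [Brero et al. 2019] and the learned policy FastCombo [Paul Tosta et al. 2026] clear small benchmark markets in a handful of rounds.

These methods assume that bidders report demand sincerely. Brero et al. treat incentives as orthogonal to price updates, and Paul Tosta et al. leave strategyproof payments as a separate requirement. Yet a truthful payment depends on what would have happened without the bidder who pays it. The usual remedy is to solve one more market for each winner [Ausubel 2006; Mishra and Parkes 2007]. If that work is necessary, fast price discovery cannot by itself give a fast truthful auction.

We settle this question, up to polylogarithmic factors, in the query model of Paul Tosta et al. Bidders are single-minded, bundles are public, and a round is one common vector of item prices. We take values to be bounded integers. The auction may never pay a bidder or charge her more than the value she receives.

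Table 1 summarizes the answer. For universally truthful auctions, including deterministic ones, solving one market per winner is essentially optimal. If truthfulness is required only in expectation over the auctioneer's coins, polylogarithmically many expected rounds suffice, with no loss of efficiency. Such an auction must occasionally run for a long time, however. Our main result is that **the round limit times the expected number of rounds must be about $N$**, and that every feasible point of this tradeoff is attained.

| Requirement, in addition to efficiency | Rounds |
|---|---|
| None (sincere bidders) | $O(\log^2N)$ |
| Truthful in expectation, no round limit | $O(\log^3N)$ expected |
| Truthful in expectation, feasible limit $H\le N$ | $\tilde\Theta(N/H)$ expected |
| Truthful in expectation, smallest feasible limit | $\tilde\Theta(\sqrt N)$ |
| Universally truthful | $\tilde\Theta(N)$ |

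*Table 1. Worst case over markets with $N$ bidders and $N$ items, and over profiles in $\{0,\dots,N^3\}^N$ that have clearing prices with and without any one bidder. Tildes hide polylogarithmic factors.*

The upper bounds are prior-free. The lower bounds allow unlimited computation, a price policy tailored to the hard profile, and the clearing signal that FastCombo receives from its simulator.

## 2 Preliminaries

There are $m$ items and $n$ bidders. Bidder $i$ wants a public nonempty bundle $S_i\subseteq[m]$ and has a private value $v_i\in\{0,\dots,V\}$ for it. We write
$$N=\min\{n,m\},\qquad \Lambda=\log_2(2nmV),\qquad z_+=\max\{z,0\}.$$
A round posts prices $p\in\mathbb R_+^m$. A sincere bidder reports whether $p(S_i)=\sum_{j\in S_i}p_j$ is at most $v_i$.

**Clearing.** Let $\mathcal P=\{x\in[0,1]^n:\sum_{i:j\in S_i}x_i\le1\ \forall j\}$. An *allocation* is an integer point of $\mathcal P$, and it has at most $N$ winners. Let $W^\star(v)$ be the largest welfare $v\cdot x$ of an allocation. The clearing potential and clearing gap are
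$$L(p;v)=\sum_i\bigl(v_i-p(S_i)\bigr)_++\sum_jp_j,\qquad G(p;v)=L(p;v)-W^\star(v).$$
With residuals $r_i=v_i-p(S_i)$, every $x\in\mathcal P$ satisfies
$$D(x,p;v):=L(p;v)-v\cdot x=\sum_i\bigl[(r_i)_+-x_ir_i\bigr]+\sum_jp_j\Bigl(1-\sum_{i:j\in S_i}x_i\Bigr).\tag{1}$$
Every term on the right is nonnegative.

A profile $v$ is *clearable* if $G(p;v)=0$ for some $p$. Let $v^{-i}$ be $v$ with $v_i$ set to zero. The profile is *fully clearable* if $v$ and every $v^{-i}$ are clearable. When the bidder–item incidence matrix is totally unimodular, every profile is fully clearable.

**Vickrey payments.** Let $A_i$ be the largest welfare of the other bidders in an allocation where $i$ wins. Her *threshold* is $\theta_i(v)=W^\star(v^{-i})-A_i$. It is a nonnegative integer that does not depend on $v_i$, and
$$W^\star(v)=A_i+\max\{v_i,\theta_i\}.\tag{2}$$
An allocation loses at least $|v_i-\theta_i|$ in welfare if $i$ wins with $v_i<\theta_i$ or loses with $v_i>\theta_i$. The Vickrey outcome is an efficient allocation in which each winner pays $\theta_i$. It gives bidder $i$ utility $s_i=(v_i-\theta_i)_+=W^\star(v)-W^\star(v^{-i})$.

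**Auctions.** An auction chooses prices adaptively, possibly using random coins. It stops after $\tau$ rounds with an allocation $x$ and payments $P_i$. We use the following properties, each required at every profile.

- It is *admissible* if $0\le P_i\le v_ix_i$ in every run with sincere bidders.
- It is *efficient* if $v\cdot x=W^\star(v)$ in every such run. It is *nearly efficient* if $\mathbb E[v\cdot x]\ge W^\star(v)-1$.
- It is *truthful in expectation* if, when the others are sincere, no adaptive strategy gives a bidder more expected utility than sincere bidding.
- It is *universally truthful* if the same holds for each fixed outcome of the coins. For a deterministic auction this is ex post incentive compatibility.

Our auctions observe demand only. In the lower bounds, the auctioneer may also learn after each round whether $G(p;v)<\varepsilon_{\rm clr}$, for a fixed tolerance $\varepsilon_{\rm clr}\le1$.

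## 3 The Cost of Universal Truthfulness

**Theorem 1 (One market per winner is nearly optimal).**

(a) There is a deterministic, admissible, efficient and truthful auction that uses $O(N\Lambda^2)$ rounds at every fully clearable profile.

(b) Let $N$ be sufficiently large and $V\ge N^3$. There is a market with $n=m=N$ and a fully clearable profile at which every admissible, nearly efficient, universally truthful auction has $\mathbb E[\tau]=\Omega(N/\log N)$.

(c) Let $m\ge8$ be a multiple of four and $V\ge m^4$. There is a market with $m$ items and $O(m^2)$ bidders in which every bundle has two items and every profile is clearable. At one profile of this market, every auction as in (b) has $\mathbb E[\tau]\ge m/96$.

In part (b), each of $\Theta(N)$ winners has a threshold that depends on a different losing bidder. These losers compete for only $O(\log N)$ items, so their bundle prices cannot be set independently. We choose their values so that any price vector comes close to only $O(\log N)$ of them. A truthful auction must come close to a constant fraction of them. Clearing is trivial in this market, since one price vector known in advance clears it. Appendices A.2 and A.5 give the proofs.

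The same market is hard for the minimum-revenue core rules used in spectrum auctions [Day and Cramton 2012]. Admissible payments are in the *core* if the allocation stays efficient when each winner's value is replaced by her payment.

**Corollary 2 (Core payments).** At the profile of Theorem 1(b), every auction that always returns an efficient allocation and minimum-revenue core payments uses $\Omega(N/\log N)$ rounds, even with sincere bidders.

## 4 Random Payments under a Round Limit

Theorem 1 concerns incentives that hold for every outcome of the coins. A small amount of payment noise changes the answer, and makes it depend on how long the auction is allowed to run.

**Theorem 3 (Expected versus worst-case rounds).**

(a) Let $\eta\in(0,1]$, and let $H$ be a power of two with $\sqrt N\le H\le2n$. There is an admissible, efficient, truthful-in-expectation auction with the following properties under sincere bidding.

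1. In every run, bidder $i$'s utility lies in $[(1-\eta)s_i,(1+\eta)s_i]$.
2. At every fully clearable profile,
$$\tau=O\!\left(\frac{H\Lambda^2}{\eta}\right)\ \text{in every run},\qquad \mathbb E[\tau]=O\!\left(\frac{\Lambda^3+\Lambda^2N/H}{\eta}\right).$$
3. If $H\ge n$, then $\mathbb E[\tau]=O(\Lambda^3/\eta)$ at every clearable profile.

(b) There is a constant $c>0$ such that the following holds for all sufficiently large $N$, all $V\ge N^3$, and all integers $1\le H\le N$. There is a market with $n=m=N$ and a fully clearable profile at which every admissible, nearly efficient, truthful-in-expectation auction satisfies
$$\Pr[\tau>H]\ge\frac{c}{H\log^2N}\qquad\text{or}\qquad\mathbb E[\min\{\tau,H\}]\ge\frac{cN}{H\log^5N}.$$

An auction that always stops within $H$ rounds at this profile therefore has $H\cdot\mathbb E[\tau]\ge cN/\log^5N$. In particular, $H=\Omega(\sqrt N/\log^{5/2}N)$. Part (a) matches both bounds up to powers of $\Lambda$.

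For the lower bound, we give each of $\tilde\Theta(N)$ winners a threshold equal to roughly a $1/H$ fraction of her value. The threshold drops to zero if any one of about $\log N$ losers has a slightly lower value. Payments cannot be negative, so the auction can charge her almost nothing until it has checked all of those losers. Payments cannot exceed her value, so it must complete this check with probability about $1/H$. It thus completes about $N/H$ checks in expectation. During its first $H$ rounds, it completes only polylogarithmically many checks per round on average. Appendix A.6 gives the proof.

## 5 The Sweep-and-Audit Auction

This section describes the auction of Theorem 3(a). Appendices A.1 and A.2 contain the proofs.

**Sweeps.** A *$\delta$-sweep* at $p$ posts the vectors $((p_j+t)_+)_{j\in[m]}$ for $t=0$ and for $t=\pm(1+\delta)^k/(2m)$, $k=0,1,\dots$. It stops at the first $k$ with $|t|\ge V+1$, so it takes $O(\Lambda/\delta)$ rounds. A sweep measures all residuals to the same relative accuracy.

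**Lemma 4.** Let $p\in[0,V]^m$ and $0<\delta\le1/2$. A $\delta$-sweep at $p$ yields integer bounds $0\le\ell_i\le v_i\le u_i\le V$ with $u_i-\ell_i\le\delta|v_i-p(S_i)|$. Moreover, either $p(S_i)\le\ell_i$ or $u_i<p(S_i)$.

**The allocation stage.** We alternate coarse sweeps with linear programming, in the manner of iterative refinement. Each step halves the excess of the potential over its minimum.

**Lemma 5.** There is a deterministic procedure that uses $O(\Lambda^2)$ rounds and either reports failure or returns an efficient allocation, the exact values of its winners, and prices $p\in[0,V]^m$ with $G(p;v)\le1/2$. It never fails at a clearable profile.

After a failure, we use *full elicitation*: bisect each bidder's value in turn, for $O(n\Lambda)$ rounds in total. This keeps the auction efficient and truthful even when a deviation makes the reported profile unclearable.

**Estimating all thresholds at once.** A sweep at nearly clearing prices estimates every winner's threshold. The error is proportional to her own Vickrey utility, which is exactly the room available for overcharging her.

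**Lemma 6.** Suppose the allocation stage succeeds and a $\delta$-sweep is then run at its prices, with $\delta\le1/2$. Let $\hat v$ be the vector of best known integer lower bounds on the values. Every winner $i$ satisfies
$$\max\{0,\theta_i(v)-2\delta s_i\}\le\theta_i(\hat v)\le\theta_i(v),$$
and $\theta_i(\hat v)$ cannot decrease as the lower bounds improve.

**The auction.** Write $H=2^K$ and $\delta_k=\eta2^{-k}/(4K+2)$. An activity rule applies throughout: if no value in $\{0,\dots,V\}$ is consistent with a bidder's new report and her earlier ones, the new report is reversed.

1. Run the allocation stage. If it fails, use full elicitation, return the Vickrey outcome, and stop. Otherwise keep its allocation and its prices $p$.
2. Divide the winners into $H$ groups of size at most $H$, of which at most $\lceil N/H\rceil$ are nonempty. This is possible because $N\le H^2$. Draw one group uniformly. Independently draw $J\in\{0,\dots,K\}$ with $\Pr[J\ge k]=2^{-k}$.
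3. Run sweeps at $p$ with accuracies $\delta_0,\dots,\delta_J$. If the drawn group is nonempty, continue through $\delta_K$. Let $\theta_i^k$ be the estimate of Lemma 6 after sweep $k$.
4. *Audit* each member $i$ of the drawn group by running the allocation stage with her value treated as zero. This gives $W^\star(v^{-i})$ and hence $\theta_i$. If an audit fails, use full elicitation once to obtain all remaining thresholds.
5. Charge losers nothing, and charge each winner
$$P_i=\theta_i^0+\sum_{k=1}^{J}2^k\bigl(\theta_i^k-\theta_i^{k-1}\bigr)+H\,\mathbf 1\{i\text{ is drawn}\}\bigl(\theta_i-\theta_i^K\bigr).\tag{3}$$

Sweep $k$ has cost proportional to $2^k$, and its correction has size at most proportional to $2^{-k}$. Using it with probability $2^{-k}$ therefore keeps both its expected cost and its scaled correction small. The audits remove the bias left by the finest sweep that fits within the round limit.

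## 6 Related Work

Rates of price discovery have been studied for subgradient auctions [Abernethy et al. 2016] and cutting-plane methods [Paes Leme and Wong 2020]. These results cover richer valuations and assume sincere demand. The Bayesian and learned policies of Brero et al. [2019] and Paul Tosta et al. [2026] also assume sincere demand.

Gul and Stacchetti [2000] show that an ascending item-price auction cannot always determine the Vickrey outcome for substitutes. Ausubel [2006] uses several price paths, and Mishra and Parkes [2007] use personalized bundle prices. Closest to Theorem 1 is Lahaie and Parkes [2008], who compare the communication needed to verify the Vickrey outcome with that needed to verify efficiency alone.

The overhead of computing payments was raised by Nisan and Ronen [2001] and by Fadel and Segal [2009]. Linear communication separations are due to Babaioff et al. [2008], and exponential ones to Dobzinski and Ron [2021] and Rubinstein et al. [2021]. Those bounds count total communication. Here all bidders answer in parallel, and the obstacle is that they must share one price vector.

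Closest to Theorem 3 is the work on random payments that begins with Archer et al. [2004]. Babaioff et al. [2015] need only one call to a monotone allocation rule, but they perturb the allocation and pay large rebates. Wilkens and Sivan [2012] show that this tradeoff is optimal for single-call reductions. Babaioff et al. also record Segal's observation that one can compute a payment for one random bidder and scale it up. Our audits use that idea, applied only to a small remaining error so that the payment stays admissible.

The randomly truncated sum in (3) is the debiasing method of McLeish [2011] and Rhee and Glynn [2015]. Jacob and Thiery [2015] study the limits that nonnegativity places on unbiased estimators. Lemma 5 follows the idea of iterative refinement for linear programs; see Gleixner and Steffy [2020].

## 7 Scope and Limitations

The results concern single-minded bidders with public bundles, and prices may fall as well as rise. We count rounds only: the auctioneer solves linear programs and winner-determination problems between them. Sincere bidding is an ex post equilibrium, and losers have no stake in the answers they give after the allocation stage. Random payments assume risk-neutral bidders.

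Some assumption like clearability is needed for speed. Without it, finding a nearly efficient allocation from demand reports can itself take $\Omega(N/\log N)$ rounds (Appendix A.7).

The lower bounds tolerate a welfare loss of one unit, which is an inverse-polynomial fraction of total welfare. They do not cover constant-factor approximations, subsidies, or Bayesian incentive compatibility. They are worst-case statements and do not describe typical benchmark markets.

## 8 Conclusion

In single-minded markets with item prices, truthful payments can require exponentially more rounds than an efficient allocation. Slightly noisy payments remove this cost in expectation at every clearable profile. At fully clearable profiles, a round limit and the expected duration trade off with product $\tilde\Theta(N)$. The exact logarithmic factors, the cost of coarser welfare approximations, and the case of multi-minded bidders remain open.

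## A Theoretical Details

### A.1 Sweeps, Allocations, and Threshold Estimates

*Proof of Lemma 4.* Fix $i$ and let $\phi(t)=\sum_{j\in S_i}(p_j+t)_+$. This function is nondecreasing. It is zero at the smallest shift and exceeds $V$ at the largest. The reports therefore identify adjacent shifts $t<t'$ with $\phi(t)\le v_i<\phi(t')$. Let $\ell_i$ and $u_i$ be the least and greatest elements of $\{0,\dots,V\}$ in $[\phi(t),\phi(t'))$. Since zero is a shift, either $t\ge0$ or $t'\le0$. This proves the last claim.

If $t$ or $t'$ is zero, the interval has length at most $1/2$, so $\ell_i=u_i$. Otherwise the two shifts are $t_0$ and $(1+\delta)t_0$ for some $t_0\ne0$. For $z\ge0$, put $f(z)=|\phi(zt_0)-\phi(0)|$. This function is linear if $t_0>0$, and equals $\sum_{j\in S_i}\min\{p_j,z|t_0|\}$ if $t_0<0$. In both cases it is concave with $f(0)=0$. Hence
$$u_i-\ell_i\le f(1+\delta)-f(1)\le\delta f(1)\le\delta|v_i-p(S_i)|.\qquad\square$$

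*Proof of Lemma 5.* By linear programming duality,
$$\Phi(v):=\min_{p\ge0}L(p;v)=\max_{x\in\mathcal P}v\cdot x.$$
The minimum is attained in $[0,V]^m$, because lowering a price to $V$ gives no bidder additional utility.

Given $p\in[0,V]^m$, run a $\frac12$-sweep. Let $\tilde v_i$ be the endpoint of $[\ell_i,u_i]$ nearer to $p(S_i)$. By Lemma 4, $\tilde v_i-p(S_i)=\lambda_ir_i$ for some $\lambda_i\in[\frac12,1]$. Also $\tilde v_i=v_i$ whenever $|r_i|<2$. Passing from $v$ to $\tilde v$ multiplies bidder $i$'s term in (1) by $\lambda_i$ and leaves the item terms unchanged. Thus
$$\tfrac12D(x,p;v)\le D(x,p;\tilde v)\le D(x,p;v)\qquad\text{for all }x\in\mathcal P.\tag{4}$$

Let $p'\in[0,V]^m$ minimize $L(\cdot\,;\tilde v)$, and let $E=\sum_i(v_i-\tilde v_i)_+$. Then $L(p';v)\le\Phi(\tilde v)+E$. Since $\tilde v_i$ lies between $p(S_i)$ and $v_i$, we also have $L(p;v)=L(p;\tilde v)+E$. Therefore
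$$L(p;v)-L(p';v)\ge L(p;\tilde v)-\Phi(\tilde v)=\min_{x\in\mathcal P}D(x,p;\tilde v)\ge\tfrac12\bigl(L(p;v)-\Phi(v)\bigr).$$
Replacing $p$ by $p'$ thus at least halves $L(p;v)-\Phi(v)$. Start from $p=(V,\dots,V)$, where $L=mV$. After $\lceil\log_2(2mV)\rceil$ steps, $L(p;v)-\Phi(v)\le\frac12$.

Run one more $\frac12$-sweep at the final $p$, and search for an allocation $x$ with $D(x,p;\tilde v)\le\frac12$. Report failure if there is none. If $v$ is clearable, then $\Phi(v)=W^\star(v)$, so every efficient allocation qualifies by (4).

Suppose $x$ qualifies. Then $D(x,p;v)\le1$ by (4). Since $x$ is integral, every nonzero bidder term in (1) equals $|r_i|$. Each bidder with such a term has $|r_i|\le1$, and hence $\tilde v_i=v_i$. It follows that $D(x,p;v)=D(x,p;\tilde v)\le\frac12$. So $G(p;v)\le\frac12$ and $W^\star(v)-v\cdot x\le\frac12$. Values are integers, so $x$ is efficient.

Finally, the winners' bundles are disjoint and can be priced independently. Simultaneous bisection finds their values in $\lceil\log_2(V+1)\rceil$ rounds. The total is $O(\Lambda^2)$ rounds. $\square$

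*Proof of Lemma 6.* Let $x$ and $p$ be the returned allocation and prices. We have $\hat v\le v$, with equality for winners. So $x$ is efficient for $\hat v$ and has the same welfare. For a winner $i$, this gives
$$\theta_i(\hat v)=W^\star(\hat v^{-i})-\bigl(W^\star(v)-v_i\bigr).$$
The right side is nondecreasing in $\hat v$ and at most $\theta_i(v)$. It is nonnegative because it is a threshold.

Let $x'$ be efficient for $v^{-i}$, with $x'_i=0$. Then $D(x',p;v)=G(p;v)+s_i\le s_i+\frac12$. Every bidder $j$ with $r_j\ge0$ has $\hat v_j=v_j$. Indeed, either she wins in $x$, or $r_j\le D(x,p;v)\le\frac12$ and Lemma 4 determines her value. Every bidder $j$ with $r_j<0$ and $x'_j=1$ contributes $|r_j|$ to $D(x',p;v)$ and has $v_j-\hat v_j\le\delta|r_j|$. Consequently,
$$\theta_i(v)-\theta_i(\hat v)\le(v-\hat v)\cdot x'\le\delta\bigl(s_i+\tfrac12\bigr).$$
If $s_i\ge1$, this is at most $2\delta s_i$. If $s_i=0$, the left side is a nonnegative integer below one, so it is zero. $\square$

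### A.2 Proofs of the Upper Bounds

*Proof of Theorem 3(a).* Efficiency follows from Lemma 5. If Step 1 fails, the auction returns the Vickrey outcome, which has the required payments and utilities. In the next two paragraphs, suppose that Step 1 succeeds.

*Expected payments.* Under sincere bidding, the estimate $\theta_i^k$ that sweep $k$ would produce depends only on $v$. Each correction in (3) is multiplied by the reciprocal of the probability that it is used. The expectation therefore telescopes to $\mathbb E[P_i]=\theta_i$.

*Range of payments.* By Lemma 6, every correction is nonnegative. Since $2\delta_0\le\eta$,
$$P_i\ge\theta_i^0\ge\max\{0,\theta_i-\eta s_i\}.$$
Lemma 6 also gives $\theta_i^k-\theta_i^{k-1}\le2\delta_{k-1}s_i$ and $\theta_i-\theta_i^K\le2\delta_Ks_i$. Hence
$$P_i\le\theta_i+4K\delta_0s_i+2\delta_0s_i=\theta_i+\eta s_i\le v_i.$$
Losers have $s_i=0$ and pay nothing. This proves admissibility and property 1.

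*Incentives.* Fix sincere opponents and a pure strategy of bidder $i$; mixed strategies follow by averaging. Step 1 uses no coins. By the activity rule, her reports in Step 1 are those of a sincere bidder with some value $z$. If she loses, her utility is zero. If she wins, Step 1 has determined $z$ exactly, so the activity rule fixes all her later reports. The whole run is then the sincere run with value $z$. Her expected payment is $\theta_i$, which does not depend on $z$. Every pure strategy therefore yields expected utility $0$ or $v_i-\theta_i$. By efficiency, sincere bidding yields the larger of the two.

*Rounds.* Since $K\le\Lambda$, sweep $k$ takes $O(2^k\Lambda^2/\eta)$ rounds. At a fully clearable profile no allocation stage fails. All the sweeps and at most $H$ audits then take $O(H\Lambda^2/\eta)$ rounds. The drawn group is nonempty with probability at most $\lceil N/H\rceil/H$, so
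$$\mathbb E[\tau]\le O(\Lambda^2)+\sum_{k=0}^K2^{-k}\,O\!\left(\frac{2^k\Lambda^2}{\eta}\right)+\frac{\lceil N/H\rceil}{H}\,O\!\left(\frac{H\Lambda^2}{\eta}\right).$$
This proves property 2.

If the profile is only clearable, an audit may trigger one full elicitation. For $H\ge n$ this happens with probability at most $1/H$, and so it adds $O(\Lambda)$ expected rounds. This proves property 3. $\square$

*Proof of Theorem 1(a).* Run Step 1, audit every winner as in Step 4, and charge each winner $\theta_i$. The incentive argument above applies. At a fully clearable profile, the auction runs at most $N+1$ allocation stages and none fails. $\square$

### A.3 What a Round Can Reveal

Fix positive integers $h$ and $R$. In the hard markets, certain bidders carry a *label* $\beta\in[R]$. A labeled bidder $b$ has a *low value* $2h\beta-h$ and a *high value* $2h\beta$. A price vector *probes* her if
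$$2h(\beta-1)<p(S_b)\le2h\beta.$$
Given labeled bidders $b_{ij}$ for $i\in[w]$ and $j\in[q]$, a set of price vectors *covers* index $i$ if each of $b_{i1},\dots,b_{iq}$ is probed by at least one of the vectors.

**Lemma 7.** Let $w\ge2$, $q\le w$, $R\le w^2$, and $(H/R)^q\le w^{-2}$. Suppose the bundles of all $b_{ij}$ lie in a common set of $d$ items. Then the labels can be chosen so that, for every $1\le T\le H$, any $T$ price vectors cover fewer than $6dT$ indices.

*Proof.* Consider the $M=wq(R+1)$ inequalities $p(S_{b_{ij}})\le2hs$ with $s\in\{0,\dots,R\}$. They involve $d$ variables. By the standard bound on cells of a hyperplane arrangement, the number of truth patterns they can have is at most $\sum_{t\le d}\binom Mt\le(M+1)^d\le w^{5d}$. A pattern determines, for each bidder, at most one label under which she is probed.

Choose the labels independently and uniformly. For a fixed sequence of $T$ patterns, each index is covered with probability at most $(T/R)^q\le w^{-2}$, independently across indices. The probability that at least $6dT$ indices are covered is at most $\binom{w}{6dT}w^{-12dT}\le w^{-6dT}$. A union bound over sequences and over $T$ gives failure probability at most $\sum_{T=1}^Hw^{-dT}<1$. $\square$

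Two profiles form a *switch* for bidders $(a,b)$ if the following hold.

- They differ only in that $b$ has her high value in one and her low value in the other.
- Some allocation in which $b$ loses is efficient for both.
- Bidder $a$ has value $U\ge2h$. Her threshold is $h$ when $b$ is high and $0$ when $b$ is low.

**Lemma 8.** Fix the auction's coins. If the run at one profile of a switch never probes $b$, then the run at the other profile is identical.

*Proof.* The two profiles have the same $W^\star$. If $p(S_b)>2h\beta$, then $b$ declines in both and the gaps are equal. If $p(S_b)\le2h(\beta-1)$, then $b$ demands in both. In that case, applying (1) to the common efficient allocation shows that both gaps are at least $h\ge\varepsilon_{\rm clr}$. So a round that does not probe $b$ gives the same demand and clearing signal at both profiles. The claim follows by induction on rounds. $\square$

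### A.4 The Hard Market

Fix $k\ge2$ and $q\ge1$. Let $w=2^k$, $B=2hR$, and $U=q(k+1)B$.

The items are $e_1,\dots,e_w$, a *hub* $o$, and $q$ *blocks*, each made of $k$ pairs of items. Let $C_{1j},\dots,C_{wj}$ be the sets that contain exactly one item from each pair of block $j$. Let $\bar C_{ij}$ be the complement of $C_{ij}$ in that block. Given labels $\beta_{ij}$, the bidders and the profile $v^\ast$ are as follows.

| Bidder | Bundle | Value in $v^\ast$ |
|---|---|---|
| $a_i$, $i\in[w]$ | $\{e_i\}$ | $U$ |
| $b_{ij}$, $i\in[w]$, $j\in[q]$ | $C_{ij}$ | $2h\beta_{ij}$ |
| $c_i$, $i\in[w]$ | $\{e_i,o\}\cup\bigcup_j\bar C_{ij}$ | $U+h-\sum_j2h\beta_{ij}$ |
| $g,g'$ | the hub and all blocks | $U$ |

There are $(q+2)w+2$ bidders and $w+1+2kq$ items, and all values lie in $\{0,\dots,U\}$. To reach $n=m=N$, we add zero-value bidders and unwanted items. They affect nothing below, with the extra items priced at zero in clearing vectors. Let $v^{ij}$ be $v^\ast$ with $b_{ij}$ at her low value.

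**Lemma 9.** The profile $v^\ast$ is fully clearable, and $v^\ast,v^{ij}$ form a switch for $(a_i,b_{ij})$.

*Proof.* At most one of $g,g',c_1,\dots,c_w$ wins, since all of them want the hub. There are three cases.

- If $g$ or $g'$ wins, no $b$-bidder wins.
- If $c_i$ wins, the compatible $b$-bidders are exactly $b_{i1},\dots,b_{iq}$, and they can all win.
- If none of them wins, at most two $b$-bidders win in each block. Their total value is at most $2qB<U$.

Put $\sigma_i=v_{c_i}+\sum_jv_{b_{ij}}-U$. Whenever each $b$-bidder is high or low, and for any values of the $a$-bidders, these cases give
$$W^\star(v)=U+\sum_iv_{a_i}+\max_i\,(\sigma_i-v_{a_i})_+.\tag{5}$$
At $v^\ast$, every $\sigma_i$ equals $h$. At $v^{ij}$, the only change is that $\sigma_i=0$. Comparing (5) with (2) shows that $a_i$ has threshold $h$ at $v^\ast$ and $0$ at $v^{ij}$. The allocation $\{g,a_1,\dots,a_w\}$ is efficient at both. This proves the switch property.

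For clearability, price each $e_i$ at $U$, each block item at $B/k$, and the hub at $U-2qB$. No bidder has positive utility, so $L=(w+1)U=W^\star(v^\ast)$. These prices still clear after setting the value of any one bidder other than an $a_i$ to zero, because one of $g,g'$ keeps value $U$.

Now set $a_i$'s value to zero. Price $e_i$ at $h$ and every other $e_{i'}$ at $U$. In each block $j$, price the items of $C_{ij}$ at $2h\beta_{ij}/k$ each and the items of $\bar C_{ij}$ at $B$ each. Price the hub at $U-qkB-\sum_j2h\beta_{ij}\ge0$.

The bundles of $g$, $g'$, $c_i$, and each $b_{ij}$ now cost exactly their values. For $i'\ne i$, the bundle of $b_{i'j}$ meets $\bar C_{ij}$ and costs at least $B$, while those of $a_{i'}$ and $c_{i'}$ cost at least $U$. No bidder has positive utility. Thus $L=wU+h$, which equals $W^\star$ by (5). $\square$

### A.5 Proofs of the Universal-Truthfulness Lower Bounds

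**Lemma 10.** Let $h=20$. At either profile of a switch for $(a,b)$, an admissible, nearly efficient, universally truthful auction probes $b$ with probability at least $1/2$.

*Proof.* Keep all other values fixed and consider three events over the coins:

- With $b$ high, $a$ wins at value $15$.
- With $b$ high, $a$ loses at value $U$.
- With $b$ low, $a$ loses at value $5$.

They cause welfare losses of at least $5$, $20$, and $5$ at their respective profiles. By near efficiency, their probabilities sum to at most $\frac15+\frac1{20}+\frac15<\frac12$.

Fix coins outside all three events. With $b$ high, a bidder $a$ of value $U$ wins and pays at least $15$, since otherwise value $15$ would gain by imitating her. With $b$ low, she can obtain utility at least $U-5$ by imitating value $5$, so she pays at most $5$. The runs at the two profiles differ. By Lemma 8, both probe $b$. $\square$

*Proof of Theorem 1(b).* Use the market of Appendix A.4 with $q=1$, $h=20$, $R=w^2$, and the largest $k$ such that $3\cdot2^k+2\le N$. Then $w=\Theta(N)$. For large $N$, there are at most $N$ items and $U=40(k+1)w^2\le N^3$.

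Choose labels by Lemma 7 with $H=1$ and $d=2k$. Every round then probes fewer than $12k$ of the $w$ labeled bidders. By Lemmas 9 and 10, the run at $v^\ast$ probes each of them with probability at least $1/2$. Hence $\mathbb E[\tau]\ge w/(24k)=\Omega(N/\log N)$. $\square$

*Proof of Theorem 1(c).* Let $\mu=m/4$, $h=20$, $R=\mu^4$, $B=2hR$, and $U=2B\le m^4$. For $i,j\in[\mu]$, there are left items $\alpha_i,\gamma_j$ and right items $\alpha'_i,\gamma'_j$. The base profile is as follows.

| Bidder | Bundle | Value |
|---|---|---|
| $a_i$ | $\{\alpha_i,\alpha'_i\}$ | $U$ |
| $g_j$ | $\{\gamma_j,\gamma'_j\}$ | $B$ |
| $b_{ij}$ | $\{\alpha_i,\gamma'_j\}$ | her low value $y_{ij}=2h\beta_{ij}-h$ |
| $c_{ij}$ | $\{\gamma_j,\alpha'_i\}$ | $B-y_{ij}$ |

Each bundle has one left item and one right item. The incidence matrix is therefore totally unimodular, and every profile is clearable.

Fix $i$ and $j$. Give $b_{ij}$ value $y_{ij}+\sigma$ with $\sigma\in\{0,h\}$, and give $a_i$ any value $z$. Price $\alpha_i$ at $\sigma$ and $\alpha'_i$ at zero. Price all other $\alpha$- and $\alpha'$-items at $B$. For every $s\in[\mu]$, price $\gamma'_s$ at $y_{is}$ and $\gamma_s$ at $B-y_{is}$. Only $a_i$ can have positive utility, so
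$$L=\mu B+(\mu-1)U+\max\{z,\sigma\}.$$
If $z\ge\sigma$, this welfare is attained by all the $a$- and $g$-bidders. Otherwise it is attained by replacing $a_i,g_j$ with $b_{ij},c_{ij}$. By (2), $a_i$ has threshold $\sigma$. Raising $b_{ij}$ from the base profile therefore gives a switch for $(a_i,b_{ij})$.

Apply Lemma 7 with the $w=\mu^2$ pairs $(i,j)$ as indices, $q=H=1$, and $d=2\mu$. Every round probes fewer than $12\mu$ labeled bidders. Lemma 10 gives $\mathbb E[\tau]\ge\mu^2/(24\mu)=m/96$ at the base profile. $\square$

*Proof of Corollary 2.* Core payments are at least the Vickrey payments. To see this, lower all winners' values to their payments, and then restore every value except that of winner $i$. The allocation is efficient after both steps, so $P_i\ge\theta_i$.

At $v^\ast$ and at each $v^{i1}$, the winners with positive value are all the $a$-bidders and one of $g,g'$. Their Vickrey payments are $\sigma_{i'}$ for $a_{i'}$ and $U$ for the last winner. By (5), the allocation stays efficient when these payments replace their values. The Vickrey payments are thus the unique minimum-revenue core payments.

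So $a_i$ must pay $h$ at $v^\ast$ and $0$ at $v^{i1}$. By Lemma 8, the run at $v^\ast$ probes all $w$ labeled bidders, which takes at least $w/(12k)$ rounds. $\square$

### A.6 Proof of the Tradeoff Lower Bound

We first need a discrete, approximate form of the payment identity of Myerson [1981].

**Lemma 11.** Consider an admissible, nearly efficient, truthful-in-expectation auction. If a bidder has value $U\ge1$ and threshold $\theta\le U/2$, her expected payment is within $\kappa=4+\ln U$ of $\theta$.

*Proof.* Fix the other values. Let $X(z)$ be her winning probability at value $z$, and let $u(z)$ be her expected utility. Admissibility gives $u(0)=0$. Truthfulness between adjacent values gives $X(z)\le u(z+1)-u(z)\le X(z+1)$. Therefore
$$\sum_{z=0}^{U-1}X(z)\le u(U)\le\sum_{z=1}^{U}X(z).$$
Near efficiency gives $X(z)\le1/(\theta-z)$ for $z<\theta$ and $X(z)\ge1-1/(z-\theta)$ for $z>\theta$. Bounding each harmonic sum by $1+\ln U$ yields
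$$|u(U)-(U-\theta)|\le2+\ln U.$$
Since $\theta\le U/2$, we also have $U-2\le UX(U)\le U$. The expected payment is $UX(U)-u(U)$, and the claim follows. $\square$

*Proof of Theorem 3(b).* Let $k$ be the largest integer with $(k+2)2^k+2\le N$. Then $k=(1+o(1))\log_2N$ and $w=2^k=\Theta(N/\log N)$. Use the market of Appendix A.4 with
$$q=k,\qquad R=4H,\qquad h=4k^2,\qquad\text{so that}\qquad U=8hHk(k+1).$$
For large $N$ and all $H\le N$, the market has at most $N$ items, $U\le N^3$, and $R\le w^2$. Moreover, $\ln U\le(\ln2+o(1))k$, so $\kappa\le k$. Since $(H/R)^q=4^{-k}=w^{-2}$, we can choose labels by Lemma 7 with $d=2k^2$. By Lemma 9, $v^\ast$ is fully clearable.

Fix $i$. Let $P$ and $P^j$ be $a_i$'s payments at $v^\ast$ and $v^{ij}$, using the same coins. Lemmas 9 and 11 give
$$\mathbb E[P]\ge h-\kappa,\qquad\mathbb E[P^j]\le\kappa.$$
Let $F_i$ be the event that the prices posted at $v^\ast$ cover index $i$. Outside $F_i$, some $b_{ij}$ is never probed, and then $P=P^j$ by Lemma 8. All these payments lie in $[0,U]$. Thus, for every outcome of the coins,
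$$P\le U\,\mathbf 1\{F_i\}+\sum_{j=1}^kP^j.$$
Take expectations and use $(k+1)\kappa\le2k^2=h/2$. This gives
$$\Pr[F_i]\ge\frac{h}{2U}=\frac1{16Hk(k+1)}.$$

A run with $\tau\le H$ covers at most $12k^2\tau$ indices by Lemma 7. Any other run covers at most $w$. Summing over $i$ and dividing by $w$,
$$\frac1{16Hk(k+1)}\le\frac{12k^2}{w}\,\mathbb E[\min\{\tau,H\}]+\Pr[\tau>H].$$
One of the two terms on the right is at least half the left side. Hence
$$\Pr[\tau>H]\ge\frac1{32Hk(k+1)}\qquad\text{or}\qquad\mathbb E[\min\{\tau,H\}]\ge\frac{w}{384Hk^3(k+1)}.$$
Substituting $k=\Theta(\log N)$ and $w=\Theta(N/\log N)$ completes the proof. $\square$

### A.7 Allocation without Clearability

Take the market and labels of Theorem 1(b), and consider any nearly efficient auction that observes demand only. Let $v^0$ give every $a_i$ value zero and every $b_{i1}$ her low value, leaving the other values unchanged.

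Raise a single $b_{i1}$ to her high value. By the three cases in the proof of Lemma 9, every allocation in which $c_i$ loses then forfeits at least $h=20$ in welfare. So $c_i$ must win with probability at least $19/20$. With the same coins, this run agrees with the run at $v^0$ unless the latter probes $b_{i1}$. Thus, at $v^0$,
$$\Pr[b_{i1}\text{ is probed}]+\Pr[c_i\text{ wins}]\ge\tfrac{19}{20}.$$
At most one $c_i$ wins in any run. The run at $v^0$ therefore probes at least $19w/20-1$ labeled bidders in expectation. Each round probes fewer than $12k$, so $\mathbb E[\tau]=\Omega(N/\log N)$, even without incentive constraints.
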